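\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dv}{\mathsf{d}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\clip}{clip}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{The sharp sample complexity of randomly initialized FastICA}
\author{Claude}
\date{Autonomous unpublished manuscript}

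\begin{abstract}
FastICA is the standard algorithm for independent component analysis. It starts from a random direction and reuses one whitened sample at every step. The number of observations that it needs in high dimension has not been determined.

We find this number, including the constant, for the original kurtosis-based one-unit algorithm. With $n$ sources of excess kurtosis $\kappa$, the threshold is
\[
m_\ast=\frac{6J^2}{\kappa^2}\cdot\frac{n^3}{\log^2n},
\]
where $J$ is the value of an explicit variational problem. With $(1+\varepsilon)m_\ast$ observations, the algorithm finds a source in $O((\log\log n)^2)$ steps. With $(1-\varepsilon)m_\ast$ observations, its correlation with every source stays at the level of a random guess for polynomially many steps. The result holds for symmetric sources with a Lipschitz Stein kernel, such as uniform and Laplace sources.

The main step is a universality theorem. As long as the iterates are delocalized and well conditioned, and for polynomially many steps, their joint law is close in total variation to that of an iteration driven by Gaussian noise.
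\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Overview}
In independent component analysis (ICA) the data are
\begin{align}
X_i=\mathbf{A}S_i\in\R^n,\quad i\in[m],
\end{align}
where $\mathbf A$ is an unknown invertible matrix. The coordinates of $S_i$, called the sources, are i.i.d.\ with mean zero, variance one and excess kurtosis $\kappa\ne0$. The task is to find a linear functional of $X$ that isolates a source.

The FastICA algorithm of Hyv\"arinen and Oja \cite{HO97} first whitens the data, putting $\tilde X_i\equiv(m^{-1}\sum_kX_kX_k^\top)^{-1/2}X_i$. It then draws $\mu_0$ uniformly from the unit sphere and computes unit vectors
\begin{align}\label{eq:fastica}
\mu_{t+1}\propto\frac1m\sum_{i=1}^m\ip{\tilde X_i}{\mu_t}^3\tilde X_i-3\mu_t,\quad t=0,1,\ldots.
\end{align}
With infinitely many observations, (\ref{eq:fastica}) converges to a source from almost every start \cite{HO97,BRV18}. Finite-sample guarantees in growing dimension change the algorithm, by adding random jumps \cite{BRV18} or by constructing a warm start \cite{AY25}. For a random start, Ricci, Bardone and Goldt \cite{RBG25} pointed out the absence of a precise analysis. They studied the first step in a model with one non-Gaussian direction, and showed that recovery in that step takes order $n^4$ observations. Later steps are harder to study, because the iterate depends on the sample to which it is applied.

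\begin{question}\label{q}
How many observations does (\ref{eq:fastica}) need to find a source, when it starts at random and uses the same sample throughout?
\end{question}

We answer Question \ref{q} up to a factor $1+o(1)$, for any budget of steps between $C(\log\log n)^2$ and $n^{o(1)}$.

\subsection{A sharp threshold and long-time universality}
Our starting point is Han's analysis of nonconvex gradient descent \cite{Han25}. There an empirical iteration is written as a Gaussian population iteration plus two errors. One is a sampling error of order $\phi^{-1/2}$, where $\phi\equiv m/n$. The other is a universality cost, computed by a cumulant expansion. Both are propagated through sums of products of Jacobian norms, in an induction that also controls leave-one-out iterates.

For FastICA the Gaussian population map is identically zero, so the algorithm is a contest between Han's two errors. The universality cost is now the whole signal. In source coordinates it equals $\kappa w^3$, with the cube taken entrywise, and it has norm of order $1/n$ at a random unit vector $w$. It matches the sampling error when $m\asymp n^3$. Near the threshold, each coordinate of the iterate, multiplied by $\sqrt n$, approximately follows
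\begin{align}\label{eq:scalar}
g_{t+1}=\lambda g_t^3+Z_{t+1},\qquad\lambda\equiv|\kappa|\sqrt{m/(6n^3)},
\end{align}
with independent standard Gaussian $Z_t$. For small $\lambda$, this recursion escapes to infinity with probability roughly $e^{-J/\lambda}$ per step, where
\begin{align}\label{eq:J}
J\equiv\inf\bigg\{\frac12\sum_{t=0}^k(x_t-x_{t-1}^3)^2:\ k\ge0,\ x_{-1}=0,\ x_k\ge1\bigg\}.
\end{align}
There are $n$ coordinates, so one of them should escape as soon as $\lambda\log n>J$. Equivalently, $m$ should exceed
\begin{align}
m_\ast\equiv6J^2n^3/(\kappa^2\log^2n).
\end{align}
Theorem \ref{thm:main} proves this prediction. It rests on two results about the trajectory.
\begin{itemize}
\item (\emph{Search phase}). Theorem \ref{thm:tv} replaces the sampling error by a Gaussian process, in total variation, for polynomially many steps. Jacobian products grow exponentially in this phase, so they cannot be used. We instead perturb the data only in directions that leave all earlier iterates unchanged. Incoherence is obtained in the same way: one observation moves, and the sample as a whole compensates.
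\item (\emph{Escape phase}). Theorem \ref{thm:entry} bounds each coordinate of the sampling error by a sum of products of Jacobian norms. This follows the scheme of \cite{Han25}, with one source left out in place of one observation.
\end{itemize}

\subsection{Further related literature}

\subsubsection{ICA in growing dimension}
Auddy and Yuan \cite{AY25} showed that order $n$ observations suffice statistically, and that low-degree algorithms need order $n^2$ up to logarithmic factors. They attain the latter order by a fixed-point iteration with a purpose-built initialization. Theorem \ref{thm:main} shows that the usual random start costs a further factor $n^{1-o(1)}$. Tensor methods based on operator norm concentration are studied in \cite{AGJ14}, and online methods with fresh data in \cite{LJ21,RBG25}. I know of no earlier result that determines even the exponent in Question \ref{q}.

\subsubsection{Trajectories of iterative algorithms}
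The closest results on dynamics are those of Wu and Zhou \cite{WZ23,WZ24}, who follow tensor power iteration for polynomially many steps in Gaussian models. For a rank-one spike, \cite{WZ24} obtains a recursion equivalent to (\ref{eq:scalar}), together with a logarithmic gain in the threshold. For tensors of order four, the exponents in their lower and upper bounds on the escape time correspond to $2/27$ and $1/2$ in place of $J$. Their method is Gaussian conditioning \cite{BM11}, and \cite{WZ24} lists non-Gaussian noise and several spikes as open directions. ICA has both features, and its signal and noise come from the same observations.

Several of our tools have earlier origins. Leave-one-out analysis of a random start is developed in \cite{CCFM19}. Inverting a matrix of derivatives to obtain a score function is the basic device of Malliavin calculus \cite{Nua06}. Stein kernels are used for entropic limit theorems in \cite{NPS14}, and iterated kernels appear in \cite{Fat18}. The constant $J$ is an exit cost in the sense of Freidlin and Wentzell \cite{FW12}.

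\subsection{Organization}
Section \ref{sec:main} states the results. Sections \ref{sec:tv} and \ref{sec:entry} prove the two trajectory theorems. Section \ref{sec:gauss} studies the Gaussian model, and Section \ref{sec:proof} proves the threshold. Appendix \ref{sec:tools} contains four elementary lemmas.

\subsection{Notation}
We write $\nm\cdot$ for Euclidean and operator norms, and $\circ$ for entrywise products. Powers and scalar functions of vectors act entrywise, and $\clip_\omega(x)\equiv(x\wedge\omega)\vee(-\omega)$. For a function $f$ of $s\in\R^n$, let $P_mf\equiv m^{-1}\sum_if(S_i)$ and $Pf\equiv\E f(S_1)$. Put $\hat\Sigma\equiv P_m[ss^\top]$.

Throughout, $n$ is large and $\ell\equiv\log^3n$. The letters $c,C$ denote positive constants, and $L$ denotes a factor $(\log n)^C$ with $C$ depending only on the source law. All three may change between occurrences. A quantity is \emph{negligible} if it is at most $e^{-c\ell}$.

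\section{Main results}\label{sec:main}

\subsection{Assumptions}
\begin{assumption}\label{as}
Fix $\eta\in(0,1/2)$.
\begin{enumerate}
\item[(A1)] The $S_{ij}$ are i.i.d.\ with a fixed symmetric density $p$ of variance one. The density is continuous and positive on an open interval $\mathcal I$, and zero elsewhere.
\item[(A2)] The Stein kernel $a(x)\equiv p(x)^{-1}\int_x^\infty yp(y)\,\mathrm dy$ is Lipschitz on $\mathcal I$, and $\kappa\equiv\E S_{11}^4-3\ne0$.
\item[(A3)] $n^{2+\eta}\le m\le n^{100}$.
\end{enumerate}
\end{assumption}
This assumption is in force throughout. The uniform law has $a(x)=(3-x^2)/2$ on $(-\sqrt3,\sqrt3)$, and the Laplace law has $a(x)=(1+\sqrt2|x|)/2$. So both signs of $\kappa$ are covered.

\subsection{The iteration in source coordinates}
Write $\tilde X_i=OS_i$, so that $O^\top O=\hat\Sigma^{-1}$. Let $w_t\equiv O^\top\mu_t/\nm{O^\top\mu_t}$. On a new observation, the correlation between the extracted signal and the $j$-th source is $w_{t,j}$.

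Let $h(x)\equiv x^3-3x$, $\varsigma\equiv\operatorname{sgn}\kappa$ and $\gamma\equiv|\kappa|\sqrt{m/6}=\lambda n^{3/2}$. With $z=\ip sw$, define
\begin{align}\label{eq:Y}
F(s,w)&\equiv s\,h(z)-h'(z)w,\nonumber\\
Y(w)&\equiv\varsigma\sqrt{m/6}\,\big(\hat\Sigma^{-1}P_m[s\,h(z)]-P_m[h'(z)]\,w\big),\\
\xi(w)&\equiv Y(w)-\gamma w^3.\nonumber
\end{align}
For unit $w$ we have $P[s\,h(z)]=PF(\cdot,w)=\kappa w^3$, so $\xi$ is the sampling error.

\begin{proposition}\label{prop:red}
Up to the sign $\varsigma^t$, the iterates satisfy $w_{t+1}=Y(w_t)/\nm{Y(w_t)}$. The law of $(S,w_0)$ is within $Ln^{-\eta/2}$, in total variation, of the law under which $w_0$ is uniform and independent of $S$.
\end{proposition}
\begin{proof}
The vector $v=O^\top\mu_t$ satisfies $v^\top\hat\Sigma v=1$. So $O^\top\mu_{t+1}$ is a positive multiple of $\hat\Sigma^{-1}P_m[s\ip sv^3]-3(v^\top\hat\Sigma v)v$. This expression is a homogeneous cubic in $v$, and it equals the bracket in (\ref{eq:Y}) at $v=w_t$. Given $S$, the vector $w_0$ is the direction of an $\mathcal N(0,\hat\Sigma^{-1})$ vector. By Pinsker's inequality and Lemma \ref{lem:good}, the distance of this law from $\mathcal N(0,I)$ is at most $C\nm{\hat\Sigma-I}_F\le Ln/\sqrt m$, outside an event of negligible probability.
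\end{proof}

From now on we take $w_0$ uniform and independent of $S$, and drop the sign. By Proposition \ref{prop:red}, it suffices to prove Theorem \ref{thm:main} in this setting. We write
\[
Y_t\equiv Y(w_t),\quad\xi_t\equiv\xi(w_t),\quad g_t\equiv\sqrt n\,w_t,\quad\rho_t\equiv\nm{w_t}_\infty,\quad G_t\equiv\nm{g_t}_\infty.
\]
Thus $Y_t=\lambda g_t^3+\xi_t$, and $\lambda\log n=J\sqrt{m/m_\ast}$.

\subsection{The threshold}
\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,1/2)$. There are constants $c,C>0$, depending only on $p,\eta,\varepsilon$, for which the following hold.
\begin{enumerate}
\item If $m\le(1-\varepsilon)m_\ast$, then with probability at least $1-n^{-c}$,
\[
\max_{t\le n^c}\nm{w_t}_\infty\le5\sqrt{\log n/n}.
\]
\item If $m\ge(1+\varepsilon)m_\ast$, then with probability tending to one there is $j\in[n]$ such that
\[
\min_\pm\nm{w_t\pm e_j}\le(\log n)^C\sqrt{n/m}\quad\text{for all }t\ge C(\log\log n)^2.
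\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem}
\leavevmode
\begin{enumerate}
\item We have $2/27\le J\le1/2$. The upper bound is the path $x_0=1$. For the lower bound, a path with $x_t-x_{t-1}^3\le2/\sqrt{27}$ for all $t$ never exceeds $1/\sqrt3$. Solving the stationarity equations numerically suggests $J\approx0.424$ and $6J^2\approx1.08$. The proofs do not use these values.
\item A uniform direction already has $\nm{w_0}_\infty\sim\sqrt{2\log n/n}$. So below the threshold the algorithm gains at most a constant factor. By a union bound, $n^{c/2}$ random restarts do not help.
\item The theorem concerns one unit, the cubic nonlinearity and data with known mean. Other contrast functions, and skewed or discrete sources, are not treated. The exponent $c$ is small, and no claim is made about longer runs below the threshold.
\end{enumerate}
\end{remark}

\subsection{Two results on the trajectory}
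For unit vectors $v,v'$ with $q=\ip v{v'}$, let
\[
\mathsf C(v,v')\equiv q^3I+3q^2v'v^\top.
\]
If $s$ is standard Gaussian, $\ip u{F(s,v)}$ is the Wick product of $\ip su$ and three copies of $\ip sv$. Hence $\E F(s,v)F(s,v')^\top=6\,\mathsf C(v,v')$ in that case. Put $q_{rs}\equiv\ip{w_r}{w_s}$, and define the matrices $Q_t\equiv(q_{rs})_{0\le r,s\le t}$ and $\mathbf C_t\equiv(\mathsf C(w_r,w_s))_{0\le r,s\le t}$.

\begin{definition}
Let $\delta\equiv\eta/100$ and $T\equiv\lfloor n^\delta\rfloor$.
\begin{enumerate}
\item Time $t$ is \emph{regular} if $t<T$, $Y_s\neq0$ for $s<t$, $\max_{s\le t}G_s<n^\delta$ and $\lmin(Q_t)>n^{-\delta}$. Let $\tau$ be the first time that is not regular. The \emph{stopped trajectory} is $(w_0,Y_0,\ldots,Y_{\tau-1})$.
\item In the \emph{Gaussian model}, $w_0$ is uniform. At a regular time $t$, draw $\xi_t$ from the conditional law of the last block of $\mathcal N(0,\mathbf C_t)$, given that the earlier blocks equal $\xi_0,\ldots,\xi_{t-1}$. Then set $Y_t=\gamma w_t^3+\xi_t$ and $w_{t+1}=Y_t/\nm{Y_t}$.
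\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:tv}
The stopped trajectories of FastICA and of the Gaussian model are within $n^{-\eta/4}$ in total variation.
\end{theorem}

The next result does not require regularity.

\begin{theorem}\label{thm:entry}
Suppose $m\ge m_\ast$. There is $\LL=(\log n)^{C_0}$, with $C_0$ depending only on $p$, such that the following holds with probability at least $1-1/n$. First, $\nm{\xi(w)}\le\LL\sqrt n$ for all unit $w$. Second, for every $t\le\log n$ such that $\nm{Y_s}\ge1$ for all $s<t$,
\[
\nm{\xi_t}_\infty\le\LL G_tR_t,\quad\text{where}\quad R_0\equiv1,\quad R_{t+1}\equiv1+\frac{3\lambda G_t^3+\LL G_t}{\nm{Y_t}_\infty}\,R_t.
\]
\end{theorem}

\section{Proof of Theorem \ref{thm:tv}}\label{sec:tv}

\subsection{Integration by parts}
Let $b(x)\equiv p(x)^{-1}\int_x^\infty(a-1)p$. For a single source $s$ and locally Lipschitz $f$ with $f'$ of polynomial growth, Fubini's theorem gives
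\begin{align}\label{eq:stein}
\E[sf(s)]=\E[a(s)f'(s)],\qquad\E[(a(s)-1)f(s)]=\E[b(s)f'(s)].
\end{align}
By Lemma \ref{lem:kernel}, $b$ is odd and $|b|+|b'|\le C(1+|x|)$.

We use vector fields on the space of data matrices of the form $U=\sum_{ij}(a(S_{ij})f_{ij}+b(S_{ij})\tilde f_{ij})\partial_{ij}$. For such a field put
\[
\dv(U)\equiv\sum_{ij}\Big(S_{ij}f_{ij}-a(S_{ij})\partial_{ij}f_{ij}+(a(S_{ij})-1)\tilde f_{ij}-b(S_{ij})\partial_{ij}\tilde f_{ij}\Big).
\]
If $\Phi$ is Lipschitz with bounded support, and $f,\tilde f$ are Lipschitz near that support, then
\begin{align}\label{eq:ibp}
\dv(\Phi U)=\Phi\,\dv(U)-U\Phi,\qquad\E[U\Phi]=\E[\Phi\,\dv(U)].
\end{align}

Let $\bar h(x)\equiv h(x)\psi(x/\ell)$, where $\psi$ is smooth and even, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. Define $\bar F,\bar Y,\bar\xi$ by (\ref{eq:Y}) with $\bar h$ in place of $h$. In this section $w_t,Y_t,\xi_t$ refer to the iteration run with $\bar Y$. The truncation is removed at the end.

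The next lemma is the reason that no Jacobian products appear. Free parameters $v_s$ are held fixed when a vector field is applied.

\begin{lemma}\label{lem:frozen}
Let $U$ have coefficients that are smooth functions of $S,a(S),b(S)$ and of parameters $v_0,\ldots,v_t\in\R^n$. Suppose that $U\bar Y(v_s)=0$ for all $s<t$, on an open set of $(S,v)$. Let $\hat U$ be the field obtained by substituting $v_s=w_s(S)$. Wherever $(S,w(S))$ lies in this set, $\hat U$ annihilates $Y_0,\ldots,Y_{t-1}$ and $w_0,\ldots,w_t$, and
\[
\dv(\hat U)=\dv(U)|_{v=w}\quad\text{a.e.}
\]
\end{lemma}
\begin{proof}
Suppose that a tangent vector annihilates $\bar Y(v_s)$ at $v_s=w_s$, for all $s<r$. By the chain rule and induction on $s$, it annihilates $w_0,Y_0,w_1,\ldots,Y_{r-1},w_r$. Taking $r=t$ proves the first claim. The chain rule also gives
\[
\dv(\hat U)-\dv(U)|_{v=w}=-\sum_{r\le t}\sum_{k\in[n]}(\partial_{v_{r,k}}U)\,w_{r,k}.
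\]
For $s<r$, the function $\bar Y(v_s)$ does not involve $v_r$. Differentiating $U\bar Y(v_s)=0$ therefore gives $(\partial_{v_{r,k}}U)\bar Y(v_s)=0$. Hence $\partial_{v_{r,k}}U$ annihilates $w_r$, and every term of the sum vanishes.
\end{proof}

\subsection{The basic vector fields}
With $z=\ip sv$, let
\begin{align}\label{eq:D}
D(s,v)&\equiv\operatorname{diag}\big(a(s)\bar h(z)+v\circ b(s)\,\bar h'(z)\big),\\
V_{v,u}&\equiv\varsigma(6m)^{-1/2}\sum_{i}\ip{D(S_i,v)u}{\nabla_{S_i}}.\nonumber
\end{align}
A direct computation gives
\begin{align}\label{eq:divV}
\dv(V_{v,u})=\varsigma\sqrt{m/6}\,\big\langle u,P_m\big[\bar F(s,v)-v^2\circ b(s)\,\bar h''(z)\big]\big\rangle.
\end{align}
This has mean zero by (\ref{eq:stein}). It is an exact form of the cumulant expansion.

Let $\mathcal G$ be the set of data matrices satisfying (G1) and (G2) of Lemma \ref{lem:good}. Put $\chi(S)\equiv(1-n^{C}\operatorname{dist}(S,\mathcal G))_+$. The quantities in (G1) and (G2) have Lipschitz constants polynomial in $n$ near $\mathcal G$. So for $C$ large, the same bounds hold on the support of $\chi$ up to a factor two. Moreover $\nabla\chi=0$ a.e.\ on $\mathcal G$, and $\Prob(\mathcal G^c)$ is negligible.

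\begin{lemma}\label{lem:fields}
Let $\rho\equiv n^{\delta-1/2}$ and $\varepsilon_0\equiv\rho^2+\phi^{-1/2}\le2n^{-(1+\eta)/2}$. Let $v,v',v''$ be unit vectors with entries bounded by $\rho$, and let $u,u'$ be unit vectors. On the support of $\chi$:
\begin{enumerate}
\item $\nm{\bar\xi(v)}\le L\sqrt n$ and $|\dv(V_{v,u})-\ip u{\bar\xi(v)}|\le L\sqrt n\,\varepsilon_0$;
\item $\nm{V_{v,u}\bar Y(v')-\mathsf C(v',v)u}\le L\varepsilon_0$;
\item $\nm{V_{v'',u'}V_{v,u}\bar Y(v')}\le L/\sqrt m$ a.e.
\end{enumerate}
\end{lemma}
\begin{proof}
(1). Replacing $\bar h$ by $h$ under $P$ causes negligible errors. So (G2) gives $\nm{P_m[s\bar h(z)]}\le|\kappa|\rho^2+L\phi^{-1/2}\le L\varepsilon_0$. Up to a negligible term,
\[
\bar\xi(v)=\varsigma\sqrt{m/6}\,\big((P_m-P)\bar F+(\hat\Sigma^{-1}-I)P_m[s\bar h(z)]\big).
\]
In (\ref{eq:divV}) we may replace $P_m$ by $P_m-P$. Both claims now follow from (G1) and (G2).

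(3). The field $V=V_{v,u}$ moves each $S_i$ with a velocity of norm at most $L/\sqrt m$. The derivative of this velocity along $V'=V_{v'',u'}$ has norm at most $L/m$. Let $f$ be one of $ss^\top$, $s\bar h(z')$, $\bar h'(z')$, where $z'=\ip s{v'}$. Tested against unit vectors $y,y'$, its first two derivatives in $s$ are bounded by $L(1+|\ip ys|+|\ip{y'}s|)$. The empirical mean of this bound is at most $L$, because $\nm{\hat\Sigma}\le2$. Therefore
\begin{align}\label{eq:der}
\nm{VP_mf}\le L/\sqrt m,\qquad\nm{V'VP_mf}\le L/m.
\end{align}
The product rule applied to (\ref{eq:Y}) gives (3).

(2). By (\ref{eq:der}), replacing $\hat\Sigma^{-1}$ by $I$ changes $V\bar Y(v')$ by at most $L\varepsilon_0$. What remains is $\frac16P_m[\nabla_s\bar F(s,v')D(s,v)]u$. By (G2) and (\ref{eq:stein}), this is within $L\phi^{-1/2}$ of
\[
\tfrac16P\big[\bar F(s,v')\ip u{\bar F(s,v)-v^2\circ b(s)\bar h''(z)}\big].
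\]
The coordinates of $b(s)$ are independent and centered, so the term containing $b$ has norm at most $L\rho^2$. In the other term, replace $\bar F$ by $F$ and test against a unit vector $y$. This gives a bounded combination of moments of the linear forms associated with $y,u,v,v'$, in which $y$ and $u$ each occur at most once.

Expand these moments in cumulants. Pair partitions give the Gaussian value $\ip y{\mathsf C(v',v)u}$. Odd cumulants vanish. A block of size at least four contains two factors from $v,v'$, so its cumulant is $O(\rho^2)$ by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Completion of the proof}
Condition on $w_0$. Let $v_0,\ldots,v_t$ satisfy the inequalities that define a regular time. For $\alpha=(s,k)$ write $V_\alpha\equiv V_{v_s,e_k}$ and $\bar Y_\alpha\equiv\bar Y(v_s)_k$. Define $\Gamma_{\beta\alpha}\equiv V_\alpha\bar Y_\beta$, a matrix of order at most $nT$. Lemmas \ref{lem:fields} and \ref{lem:cov} give, on the support of $\chi$,
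\begin{align}\label{eq:Gamma}
\begin{gathered}
\nm{\Gamma-\mathbf C_t}\le LT\varepsilon_0,\qquad\nm{V_\alpha\Gamma}\le LT/\sqrt m,\\
\nm{\Gamma^{-1}}\vee\nm{\mathbf C_t^{-1}}\le\Lambda\equiv2n^{5\delta}.
\end{gathered}
\end{align}

\noindent(\textbf{Step 1}). We compute the conditional score of $\xi_t$. For $k\in[n]$ let $U_k\equiv\sum_\alpha(\Gamma^{-1})_{\alpha,(t,k)}V_\alpha$. Wherever $\Gamma$ is invertible, $U_k\bar Y(v_s)=\mathbf 1_{s=t}e_k$. By Lemma \ref{lem:frozen}, $\hat U_k$ fixes the past and $\hat U_k\xi_t=e_k$. Also, by (\ref{eq:ibp}),
\[
\dv(\hat U_k)=\sum_\alpha(\Gamma^{-1})_{\alpha,(t,k)}\dv(V_\alpha)+\sum_\alpha\big(\Gamma^{-1}(V_\alpha\Gamma)\Gamma^{-1}\big)_{\alpha,(t,k)}.
\]
Let $\mathsf s_t\in\R^n$ be the last block of $\mathbf C_t^{-1}(\xi_0,\ldots,\xi_t)$. Then $-\mathsf s_t$ is the conditional score of $\xi_t$ in the Gaussian model. By Lemma \ref{lem:fields}(1) and (\ref{eq:Gamma}),
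\begin{align}\label{eq:score}
\nm{(\dv(\hat U_k))_k-\mathsf s_t}\le L\Lambda^2T^{3/2}\sqrt n\,\varepsilon_0+nT\cdot\Lambda^2LT/\sqrt m\le Ln^{12\delta-\eta/2}.
\end{align}

Let $\Phi$ be a smooth function of $(Y_0,\ldots,Y_{t-1})$, compactly supported in the open set where $t$ is regular. Let $f\in C_c^\infty(\R^n)$. Since $\hat U_k\Phi=0$, applying (\ref{eq:ibp}) to $\chi^2\Phi f(\xi_t)$ gives
\[
\E\big[\chi^2\Phi\,\partial_kf(\xi_t)\big]=\E\big[\chi^2\Phi f(\xi_t)\big(\dv(\hat U_k)-2\hat U_k\chi/\chi\big)\big].
\]
Let $\Prob'$ have density proportional to $\chi^2$ with respect to $\Prob$. The identity says that under $\Prob'$, given almost any regular past, $\xi_t$ has a weakly differentiable density. Its score is minus the conditional expectation of $(\dv(\hat U_k)-2\hat U_k\chi/\chi)_k$, given the past and $\xi_t$.

We have $|\hat U_k\chi|\le n^C\mathbf 1_{\mathcal G^c}$, so $\hat U_k\chi/\chi$ has negligible second moment under $\Prob'$. By (\ref{eq:score}) and Jensen's inequality, the expected conditional Fisher information relative to the Gaussian model is at most $Ln^{24\delta-\eta}$.

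The Gaussian conditional covariance is at most $\mathsf C(w_t,w_t)\preceq4I$. So the Gaussian logarithmic Sobolev inequality \cite{Gro75} bounds the relative entropy by twice the relative Fisher information. By the chain rule for entropy, the stopped trajectory under $\Prob'$ has relative entropy at most $Ln^{25\delta-\eta}=Ln^{-3\eta/4}$ with respect to the Gaussian model. Pinsker's inequality gives total variation distance $Ln^{-3\eta/8}$. The distance between $\Prob'$ and $\Prob$ is negligible.

\smallskip
\noindent(\textbf{Step 2}). We prove the incoherence bound
\begin{align}\label{eq:incoh}
\Prob\Big(\max_{t<\tau}\max_{i\in[m]}|\ip{S_i}{w_t}|>\ell\Big)\le1/n.
\end{align}
On the complementary event, the iterations run with $Y$ and with $\bar Y$ have the same stopped trajectory. So (\ref{eq:incoh}) completes the proof.

For $t=0$ we use independence and the sub-exponential tails from Lemma \ref{lem:kernel}. Now fix $i$ and $t\ge1$, and build $\Gamma$ from $v_0,\ldots,v_{t-1}$ only. Put
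\[
W\equiv\ip{a(S_i)\circ v_t}{\nabla_{S_i}},\qquad y\equiv(W\bar Y(v_s))_{s<t},\qquad U\equiv W-\sum_\alpha(\Gamma^{-1}y)_\alpha V_\alpha.
\]
Then $U\bar Y(v_s)=0$ for $s<t$, and $\dv(W)=\ip{S_i}{v_t}$.

The field $W$ moves one observation, of norm at most $2\ell\sqrt n$. For $f$ as in (\ref{eq:der}), this gives $\nm{WP_mf}\le L\sqrt n/m$ and $\nm{V_\alpha WP_mf}\le L\sqrt n/m^{3/2}$. Hence $\nm y\le L\sqrt{nT/m}$ and $\nm{V_\alpha y}\le L\sqrt{nT}/m$. Write $x\equiv\ip{S_i}{w_t}$. Lemma \ref{lem:frozen} and (\ref{eq:Gamma}) yield
\begin{align*}
|\dv(\hat U)-x|&\le\Lambda\nm y\cdot L\sqrt{nT}+nT\Big(\Lambda^2\frac{LT}{\sqrt m}\nm y+\Lambda\max_\alpha\nm{V_\alpha y}\Big)\le1,\\
|\hat Ux|&\le\max_ja(S_{ij})+L\sqrt{T/m}\,\Lambda\nm y\le C\ell.
\end{align*}
Let $\Phi\in[0,1]$ be a smooth function of $(Y_0,\ldots,Y_{t-1})$, compactly supported where $t-1$ is regular and $Y_{t-1}\ne0$. Apply (\ref{eq:ibp}) to $\chi^2\Phi x^{2k-1}$, with $k=\lceil\log n\rceil$. The term containing $\hat U\chi$ is at most $e^{C\log^2n}\Prob(\mathcal G^c)\le1$. Thus
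\[
\E[\chi^2\Phi x^{2k}]\le Ck\ell\,\E[\chi^2\Phi x^{2k-2}]+\E[\chi^2\Phi|x|^{2k-1}]+1.
\]
H\"older's inequality gives $\E[\chi^2\Phi x^{2k}]\le(Ck\ell)^k$. Let $\Phi$ increase to the indicator of its open set. By Markov's inequality,
\[
\Prob(\mathcal G,\ t<\tau,\ |x|>\ell)\le(Ck/\ell)^k\le n^{-200}.
\]
A union bound over $i$ and $t$ proves (\ref{eq:incoh}).\qed

\section{Proof of Theorem \ref{thm:entry}}\label{sec:entry}
Let $\xi^\circ(u)\equiv\varsigma\sqrt{m/6}\,(P_m-P)F(\cdot,u)$. On the event of Lemma \ref{lem:good}, this polynomial map is $L\sqrt n$-Lipschitz on the unit ball and vanishes at zero. For unit $w$,
\begin{align}\label{eq:lin}
\nm{\xi(w)-\xi^\circ(w)}\le\sqrt m\,\nm{\hat\Sigma^{-1}-I}\,\nm{P_m[s\,h(z)]}\le L\sqrt n\,\nm w_\infty,
\end{align}
because $\nm{P_m[s\,h(z)]}\le|\kappa|\nm w_\infty^2+L\phi^{-1/2}$. This proves the first claim.

\smallskip
\noindent(\textbf{Step 1}). We construct iterates that ignore source $j$. Let $\Pi$ set the $j$-th coordinate to zero, and let $\mathsf{proj}$ be the projection onto the unit ball. Fix deterministic sequences $\hat\rho_t\in[0,1]$ and $\hat N_t\in[1,n^{100}]$, $t\le\log n$, in the grid $n^{-400}\mathbb Z$. Put
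\[
u_0\equiv\Pi w_0,\qquad u_{t+1}\equiv\mathsf{proj}\Big(\Pi\big[\gamma\clip_{\hat\rho_t}(u_t)^3+\xi^\circ(u_t)\big]/\hat N_t\Big).
\]
These vectors do not depend on $(S_{ij})_{i\in[m]}$. Since $u_{t,j}=0$,
\[
\xi^\circ(u_t)_j=\varsigma(6m)^{-1/2}\sum_iS_{ij}\,h(\ip{S_i}{u_t}).
\]
Given $w_0$ and the other sources, this is a weighted sum of independent centered sub-exponential variables. By Bernstein's inequality it is at most $\ell$ times the norm of the weights, except with negligible probability. That norm is at most $L$ by (G3). There are at most $e^{C\log^2n}$ choices of $j$, $t$ and the two sequences. So $|\xi^\circ(u_t)_j|\le L$ for all of them at once, outside an event of negligible probability.

\smallskip
\noindent(\textbf{Step 2}). Choose $\hat\rho_t$ and $\hat N_t$ by rounding $\rho_t$ and $\nm{Y_t}$ upward. Let $d_t\equiv\nm{\Pi w_t-u_t}$. The clipping leaves $w_t$ unchanged, and $\clip_{\hat\rho_t}(\cdot)^3$ is $3\hat\rho_t^2$-Lipschitz. By (\ref{eq:lin}), $\nm{\xi_t-\xi^\circ(u_t)}\le L\sqrt n(d_t+\rho_t)$. Absorbing the rounding errors in $L$, we obtain
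\[
d_{t+1}\le\frac{3\gamma\rho_t^2d_t+L\sqrt n\,(d_t+\rho_t)}{\nm{Y_t}}.
\]
Divide by $\rho_{t+1}=\nm{Y_t}_\infty/\nm{Y_t}$. If $\LL$ is large enough, then
\[
\frac{d_{t+1}}{\rho_{t+1}}\le\frac{3\lambda G_t^3+\LL G_t}{\nm{Y_t}_\infty}\Big(1+\frac{d_t}{\rho_t}\Big).
\]
Since $d_0=0$, induction gives $1+d_t/\rho_t\le R_t$. Therefore $|\xi_{t,j}|\le L+L\sqrt n(d_t+\rho_t)\le\LL G_tR_t$.\qed

\section{The Gaussian model}\label{sec:gauss}

\subsection{A coordinatewise recursion}
Let $t$ be regular. Put $E_t\equiv\operatorname{span}(w_0,\ldots,w_t)$ and $\mathsf K_t\equiv(q_{rs}^3)_{r,s\le t}$. By the Schur product theorem, $\lmin(\mathsf K_t)\ge\lmin(Q_t)$.

The conditional mean of $\xi_t$ is $\sum_{s<t}\mathsf C(w_t,w_s)x_s$, where $(x_s)_{s<t}=\mathbf C_{t-1}^{-1}(\xi_s)_{s<t}$. With $B_{rs}\equiv3q_{rs}^2\ip{w_r}{x_s}/\sqrt n$, we have $\mathsf C(w_r,w_s)x_s=q_{rs}^3x_s+B_{rs}g_s$. So the conditional mean equals $\sum_{s<t}(\alpha_{ts}\xi_s+\beta_{ts}g_s)$, where
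\begin{align}\label{eq:coef}
(\alpha_{ts})_{s<t}\equiv\mathsf K_{t-1}^{-1}(q_{ts}^3)_{s<t},\qquad\beta_{ts}\equiv B_{ts}-\sum_{r<t}\alpha_{tr}B_{rs}.
\end{align}

On $(E_t^\perp)^{t+1}$, the matrix $\mathbf C_t$ acts as $\mathsf K_t\otimes I$. So the conditional covariance preserves $E_t$ and equals $\sigma_t^2I$ on $E_t^\perp$, where
\[
\sigma_t^2\equiv1-\sum_{s<t}\alpha_{ts}q_{ts}^3\in[\lmin(Q_t),1].
\]
It is also at most $4I$. We can therefore realize the model with independent $Z_0,Z_1,\ldots\sim\mathcal N(0,I_n)$ as
\begin{align}\label{eq:rec}
\xi_t&=\sum_{s<t}(\alpha_{ts}\xi_s+\beta_{ts}g_s)+\sigma_tZ_{t+1}+\err_t,\\
g_{t+1}&=\mathsf c_t(\lambda g_t^3+\xi_t),\qquad g_0=\sqrt nZ_0/\nm{Z_0}.\nonumber
\end{align}
Here $\mathsf c_t\equiv\sqrt n/\nm{Y_t}$. The vector $\err_t$ lies in $E_t$, and its norm is at most twice that of the projection of $Z_{t+1}$ onto $E_t$.

Unit vectors in $E_t$ have entries at most $(T/\lmin(Q_t))^{1/2}\max_{s\le t}\rho_s\le n^{2\delta-1/2}$. Hence, with probability $1-o(1/n)$,
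\begin{align}\label{eq:basic}
\max_{t<\tau}\nm{\err_t}_\infty\le n^{-1/4},\quad\max_{t\le T}\nm{Z_t}_\infty\le3\sqrt{\log n},\quad\nm{\mathbf Z^\top\mathbf Z/n-I}=o(1),
\end{align}
where $\mathbf Z$ has columns $Z_0,\ldots,Z_T$. We work on this event below.

\subsection{Long-time control of the memory terms}
At the threshold, the overlaps of successive iterates are only logarithmically small. The next lemma shows that their effects do not accumulate.

\begin{lemma}\label{lem:memory}
There are absolute constants $\theta_0,C>0$ with the following property. Fix $\theta\in(0,\theta_0]$. Let $\lambda\le1$, $1\le T'\le T$ and $1\le H<n^\delta$. Outside an event of probability
\[
C\theta^{-4}T'^2H^6e^{-\theta^2/(32\lambda)}+1/n,
\]
every $t\le T'$ with $\max_{s<t}G_s\le H$ satisfies $\nm{Q_t-I}\le\theta$. Moreover, all $s<t$ are regular, and satisfy $\nm{\xi_s}\le2\sqrt n$ and
\begin{align}\label{eq:small}
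|\mathsf c_s-1|+|\sigma_s-1|+\sum_{r<s}(|\alpha_{sr}|+|\beta_{sr}|)\le C\theta^2.
\end{align}
\end{lemma}
\begin{proof}
Let $\omega\equiv\theta/\sqrt\lambda$ and $\mathcal E\equiv\{j:\max_{t\le T'}|Z_{t,j}|>\omega/4\}$. By Markov's inequality we may assume $(T'+1)H^6|\mathcal E|\le\theta^4n$. The claim is trivial for $t=0$. Suppose it holds at $t<T'$ and that $G_t\le H$. Then $t$ is regular. We prove the claim at $t+1$.

\smallskip
\noindent(\textbf{Step 1}). We bound the coefficients. The symmetric matrix $\mathsf N\equiv Q_t\circ Q_t-I$ has nonnegative entries and row sums at most $\nm{Q_t-I}^2\le\theta^2$. By a Neumann series, $(|\alpha_{rs}|)_{s<r\le t}$ is dominated entrywise by $\mathsf N'\equiv\sum_{k\ge1}\mathsf N^k$.

We have $\mathsf C(w_r,w_r)\succeq I$ and $\nm{\mathsf C(w_r,w_s)}\le4q_{rs}^2$. Block diagonal dominance gives $\max_s\nm{x_s}\le2\sqrt n/(1-4\theta^2)\le3\sqrt n$, at each time up to $t$. By (\ref{eq:coef}), $(|\beta_{rs}|)$ is dominated by $9(\mathsf N+\mathsf N'+\mathsf N'\mathsf N)$. So the arrays $\alpha$ and $\beta$ have absolute row sums and operator norms $O(\theta^2)$. It follows that $1-\sigma_s=O(\theta^2)$ for $s\le t$.

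By (\ref{eq:rec}), $\nm{\xi_t-Z_{t+1}}\le C\theta^2\sqrt n$. In particular $\nm{\xi_t}\le2\sqrt n$. For $j\notin\mathcal E$, induction in (\ref{eq:rec}) gives $|g_{s,j}|\le\omega$ and $|\xi_{s,j}|\le\omega/2$ for $s\le t$. This uses only $\lambda\omega^3=\theta^2\omega$, the bounds above and $\mathsf c_s\le1.1$ for $s<t$. Thus
\[
\nm{\lambda g_t^3}\le\theta^2\sqrt n+H^3|\mathcal E|^{1/2}\le2\theta^2\sqrt n,
\]
and $|\mathsf c_t-1|\le C\theta^2$. This proves (\ref{eq:small}), with a constant that does not grow with $t$.

\smallskip
\noindent(\textbf{Step 2}). We bound the Gram matrix. The function $f\equiv\lambda\clip_\omega(\cdot)^3$ is odd and $3\theta^2$-Lipschitz. For each $j$, put
\[
\mathbf g_j\equiv(g_{s,j})_{s\le t+1},\qquad\mathbf z_j\equiv(Z_{s,j})_{s\le t+1},\qquad\mathbf y_j\equiv(Z_{0,j},\xi_{0,j},\ldots,\xi_{t,j}).
\]
With $\mathsf S$ the forward shift, (\ref{eq:rec}) reads
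\begin{align}\label{eq:system}
\mathbf y_j=A_1\mathbf y_j+A_2\mathbf g_j+D_1\mathbf z_j+\mathbf e_j,\qquad\mathbf g_j=D_2\big(\mathsf Sf(\mathbf g_j)+\mathbf y_j\big)+\mathbf e_j'.
\end{align}
The four matrices do not depend on $j$, and $A_1,A_2,D_1-I,D_2-I$ have norm at most $C\theta^2$. The errors come from $\err_s$ and from clipping on $\mathcal E$. So $\sum_j(\nm{\mathbf e_j}^2+\nm{\mathbf e'_j}^2)\le3\theta^4n$.

For any quadruple $\mathfrak c=(A_1,A_2,D_1,D_2)$ obeying these bounds, (\ref{eq:system}) is a contraction once the first equation is substituted in the second. Let $\mathbf z+\Psi_{\mathfrak c}(\mathbf z)$ be its solution $\mathbf g$ with zero errors. Then $\Psi_{\mathfrak c}$ is odd and $C\theta^2$-Lipschitz. The solution is $C$-Lipschitz in the errors, and $\Psi_{\mathfrak c}(\mathbf z)$ is $C\nm{\mathbf z}$-Lipschitz in $\mathfrak c$.

For deterministic $\mathfrak c$ and unit $x$, the variables $\ip x{\Psi_{\mathfrak c}(\mathbf z_j)}$ are i.i.d., centered and $C\theta^2$-sub-Gaussian, by Gaussian concentration. Their squares sum to at most $C\theta^4n$ with probability at least $1-e^{-n}$. Take a union bound over $t$, a $1/2$-net of $x$ and a $1/n$-net of $\mathfrak c$. There are only $e^{CT^2\log n}=e^{o(n)}$ choices. So the matrix with rows $\Psi_{\mathfrak c}(\mathbf z_j)$ has norm at most $C\theta^2\sqrt n$, for all $\mathfrak c$ at once.

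The same bound then holds for the matrix with rows $\mathbf g_j-\mathbf z_j$. By (\ref{eq:basic}), $\nm{Q_{t+1}-I}\le C\theta^2+o(1)\le\theta$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Failure below the threshold}
We first show that any escape pays nearly the cost $J$ within a bounded window of time.

\begin{lemma}\label{lem:window}
Let $\zeta\in(0,1/10)$ and $K\equiv\lceil16/\zeta^2\rceil$. Suppose that nonnegative numbers satisfy $x_{-1}=0$, $x_t\ge1$ and
\[
x_{s}\le x_{s-1}^3+z_{s}+\zeta/\sqrt K,\quad0\le s\le t.
\]
Then some block of at most $K$ consecutive $z_s$ has Euclidean norm at least $\sqrt{2J}-3\zeta$.
\end{lemma}
\begin{proof}
Let $t'$ be the first time with $x_{t'}\ge1-\zeta$. Suppose that $x_s\le\zeta$ for some $s\ge-1$ with $t'-K\le s<t'$. Add $\zeta/\sqrt K$ to each of $z_{s+1},\ldots,z_{t'}$, and a further $\zeta$ to the first and to the last. Use these numbers as the increments $x_r-x_{r-1}^3$ of a path started from zero. By monotonicity the path ends at or above one. So the increments have norm at least $\sqrt{2J}$, and the claim follows.

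Otherwise $t'\ge K$, and $x_s\in(\zeta,1-\zeta)$ for $t'-K\le s<t'$. Then $x_s-x_s^3\ge\zeta/2$, so $z_{s+1}\ge x_{s+1}-x_s+\zeta/4$. These $K$ terms sum to at least $K\zeta/4$. Their norm is therefore at least $\sqrt K\zeta/4\ge1\ge\sqrt{2J}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
We work in the Gaussian model. Let $H^2\equiv\log n/(J\sqrt{1-\varepsilon})$. Then $\lambda H^2\le1$, and $H\le5\sqrt{\log n}$ by Remark \ref{rem}(1). For small $\zeta$, a standard Gaussian vector in $\R^K$ has norm at least $H(\sqrt{2J}-3\zeta)$ with probability at most $n^{-1-\varepsilon/4}$.

Choose $\theta$ small in terms of $\zeta$. Let $T'=\lfloor n^{c'}\rfloor$ with $c'=\min\{\delta,\varepsilon/8,\theta^2/64\}$. With probability $1-n^{-c}$, the conclusion of Lemma \ref{lem:memory} holds, and for every $j$ all blocks of at most $K$ consecutive terms of $(|Z_{s,j}|/H)_{s\le T'}$ have norm less than $\sqrt{2J}-3\zeta<1$.

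On this event, suppose $t\le T'$ is the first time with $G_t\ge H$, and let $j$ attain the maximum. Put $x_s=|g_{s,j}|/H$ and $z_s=|Z_{s,j}|/H$. For $s<t-1$, the second line of (\ref{eq:rec}) gives $|\xi_{s,j}|\le3H$. Then (\ref{eq:rec}) and (\ref{eq:small}) give
\[
x_s\le x_{s-1}^3+z_s+C\theta^2,\quad0\le s\le t.
\]
This contradicts Lemma \ref{lem:window}. So $G_t<H$ for all $t\le T'$, and $\tau\ge T'$. This event is determined by the stopped trajectory, so Theorem \ref{thm:tv} transfers it to FastICA.
\end{proof}

\subsection{A criterion for convergence}
In this subsection and the next, $x_t$ is the ratio of the second largest to the largest entry of $|w_t|$. Put
\[
\Delta_t\equiv1-x_t,\qquad\nu_t\equiv\LL R_t/(\lambda G_t^2),\qquad\mathfrak l\equiv(\log\log n)^2.
\]
The entrywise bound of Theorem \ref{thm:entry} reads $\nm{\xi_t}_\infty\le\nu_t\gamma\rho_t^3$.

\begin{lemma}\label{lem:takeoff}
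Work on the event of Theorem \ref{thm:entry}. Suppose that some $t_0\le\mathfrak l$ satisfies
\begin{align}\label{eq:entry}
\nm{Y_s}\ge1\text{ for }s<t_0,\qquad\Delta_{t_0}\ge e^{-5\mathfrak l},\qquad\nu_{t_0}\le\Delta_{t_0}^{3/2}/\log n.
\end{align}
Then the conclusion of Theorem \ref{thm:main}(2) holds.
\end{lemma}
\begin{proof}
Consider a step at which the entrywise bound applies and $\nu_t\le\Delta_t/100$. Then $\nm{Y_t}_\infty\ge(1-\nu_t)\gamma\rho_t^3\ge1$, so the bound applies at the next step too, up to time $\log n$. Also
\[
\nm{Y_t}\le\gamma\nm{w_t^3}+\LL\sqrt n\le\gamma\rho_t^2\big(\min\{1,\rho_t+x_t^2\}+\nu_t\big).
\]
Consequently
\begin{align}\label{eq:step}
x_{t+1}\le x_t^3+3\nu_t,\qquad R_{t+1}\le4.1R_t,\qquad\rho_{t+1}\ge\frac{(1-\nu_t)\rho_t}{\min\{1,\rho_t+x_t^2\}+\nu_t}.
\end{align}
In particular $\nu_{t+1}\le4.3\nu_t$.

\smallskip
\noindent(\textbf{Step 1}). The gap opens. While $\Delta_t\le0.05$, (\ref{eq:step}) gives $\Delta_{t+1}\ge2.8\Delta_t$. This lasts at most $1+\log_{2.8}(1/\Delta_{t_0})=O(\mathfrak l)$ steps. Since $\log4.3/\log2.8<3/2$, during these steps
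\[
\nu_t/\Delta_t\le C\nu_{t_0}\Delta_{t_0}^{-3/2}=o(1).
\]
So (\ref{eq:step}) remains valid. After a bounded number of further steps, $y_t\equiv x_t\vee\nu_t^{1/3}\le10^{-3}$.

\smallskip
\noindent(\textbf{Step 2}). The leading coordinate grows. When $y_t\le10^{-3}$, (\ref{eq:step}) gives $x_{t+1}\le y_t^2$ and $\rho_{t+1}\ge0.99\rho_t/(\rho_t+2y_t^2)$. If $\rho_t\le y_t^2$, then $\rho_{t+1}\ge\rho_t/(4y_t^2)$. In that case $\nu_{t+1}\le66y_t^7$, and so $y_{t+1}\le y_t^2$. Since $\rho_t\ge n^{-1/2}$, we reach $\rho_t>y_t^2$ within $O(\log\log n)$ steps. Then $\rho_{t+1}\ge1/4$ and $x_{t+1}\le10^{-6}$.

\smallskip
\noindent(\textbf{Step 3}). From here on we use only $\nm{\xi_t}\le\LL\sqrt n$, which holds for all $t$. Let $j$ be the leading coordinate, and let $\vartheta_t$ be the tangent of the angle between $w_t$ and the line $\R e_j$. If $\rho_t\ge1/4$, then $\vartheta_t\le4$ and
\[
\vartheta_{t+1}\le2x_t^2\vartheta_t+C\LL\sqrt{n/m}.
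\]
So $\vartheta_t\le1/4$ after one step. As $x_t\le\vartheta_t$, we have $\vartheta_{t+1}\le2\vartheta_t^3+C\LL\sqrt{n/m}$ at all later times. After $O(\log\log n)$ more steps, $\vartheta_t$ stays below $C\LL\sqrt{n/m}$.
\end{proof}

\subsection{Success above the threshold}
\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
We verify (\ref{eq:entry}) with probability tending to one. All statements below are meant in this sense. By passing to subsequences, we may assume that one of the following cases holds for all $n$, and that $\lambda$ and $\lambda\log n$ converge in $[0,\infty]$:
\[
\text{(a) }\lambda\le(\log n)^{-1/2};\quad\text{(b) }(\log n)^{-1/2}<\lambda<\LL\log^4n;\quad\text{(c) }\lambda\ge\LL\log^4n.
\]
In case (c) take $t_0=0$. Lemma \ref{lem:gap} gives $\Delta_0\ge(\log n)^{-2}$, while $\nu_0\le(\log n)^{-4}$. So (\ref{eq:entry}) holds.

In cases (a) and (b) we work in the Gaussian model and find a suitable $t_0\le\tau$. This suffices by Theorem \ref{thm:tv}. We will show that all $s<t_0$ are regular and satisfy
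\begin{align}\label{eq:early}
\sigma_s\ge c,\qquad\nm{Y_s}\asymp(1\vee\lambda)\sqrt n,\qquad\nm{\xi_s}_\infty\le C\max\{\sqrt{\log n},G_0,\ldots,G_s\}.
\end{align}
Call $s$ \emph{active} if $G_s$ equals the maximum in (\ref{eq:early}) and $\lambda G_s^2\ge M$. Here $M$ is large in terms of the constants in (\ref{eq:early}). At an active time satisfying (\ref{eq:early}),
\begin{align}\label{eq:active}
\nm{Y_s}_\infty\asymp\lambda G_s^3,\qquad G_{s+1}\asymp(\lambda\wedge1)G_s^3,
\end{align}
and $s+1$ is active. Since $G_0\ge\sqrt{\log n}$, time zero is active if $\lambda\log n\to\infty$.

\smallskip
\noindent(\textbf{Step 1}). Consider case (a). Let $t_0$ be the first time with $G_t>H\equiv e^{\mathfrak l}$. Apply Lemma \ref{lem:memory} with $T'=\lfloor\mathfrak l\rfloor$. Its exceptional probability tends to zero for any fixed $\theta$. Together with (\ref{eq:rec}) and (\ref{eq:basic}), it gives (\ref{eq:early}) for $s<t_0\wedge T'$, with absolute constants.

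We claim that some bounded time is active. Only the case $\lambda\log n\to\bar\lambda\in(J,\infty)$ needs an argument. Take $M\ge2\bar\lambda$. Then the first time with $\lambda G_t^2\ge M$ is active.

Choose a path in (\ref{eq:J}) with cost less than $\bar\lambda$. Raise its last increment slightly and append zero increments. This gives increments $z_0,\ldots,z_K$, with $\frac12\sum z_t^2<\bar\lambda$, whose path ends above $2\sqrt M$. For fixed $\zeta>0$, the events
\[
\max_{t\le K}|\sqrt\lambda Z_{t,j}-z_t|\le\zeta,\quad j\in[n],
\]
are independent. Each has probability at least $\frac12\exp(-\sum z_t^2/(2\lambda))\ge n^{-1+c}$, so one of them occurs.

Suppose $\lambda G_t^2<M$ for all $t<K$. Then (\ref{eq:small}) holds for $s<K$. If $\zeta$ and $\theta$ are small, continuity of the $K$-step recursion (\ref{eq:rec}) gives $\sqrt\lambda g_{K,j}\ge\sqrt M$. This proves the claim.

At active times, (\ref{eq:active}) gives $\lambda G_{s+1}^2\ge(\lambda G_s^2)^2$. Therefore
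\begin{align}\label{eq:casea}
1\le t_0\le C\log\log\log n,\qquad e^{\mathfrak l}<G_{t_0}\le Ce^{3\mathfrak l}.
\end{align}

\smallskip
\noindent(\textbf{Step 2}). Consider case (b). Let $t_0$ be a large fixed integer, on which constants may now depend. Put $\bar Z_{t,j}\equiv1+\max_{s\le t}|Z_{s,j}|$ and $\xi_{-1}\equiv0$. We show by induction on $t\le t_0$ that
\[
\lmin(Q_t)\ge c,\qquad|g_{t,j}|+|\xi_{t-1,j}|\le C\bar Z_{t,j}^{3^t}\quad\text{for all }j.
\]
This is clear for $t=0$. Suppose it holds up to time $t$. Then $t$ is regular and $\sigma_t\ge c$. By the law of large numbers, $\nm{g_t^3}$ and $\nm{\xi_s}$, $s<t$, are $O(\sqrt n)$. So the coefficients (\ref{eq:coef}) are bounded, by Lemma \ref{lem:cov}. Then (\ref{eq:rec}) gives $|\xi_{t,j}|\le C\bar Z_{t+1,j}^{3^t}$ and both upper bounds in (\ref{eq:early}).

The lower bound on $\nm{Y_t}$ and the induction step both follow from
\begin{align}\label{eq:dist}
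\operatorname{dist}(Y_t,E_t)\ge c(1\vee\lambda)\sqrt n.
\end{align}
Given the past, the projection of $Y_t$ onto $E_t^\perp$ is Gaussian with covariance $\sigma_t^2I$. This proves (\ref{eq:dist}) if $\lambda$ is bounded.

If $\lambda\to\infty$, use $Y_s/\lambda=g_s^3+\xi_s/\lambda$. By induction on $s\le t$, there are constants $k_s>0$ with $g_{s,j}=k_sZ_{0,j}^{3^s}+o(1)\bar Z_{s,j}^{3^s}$, uniformly in $j$. So the Gram matrix of $g_0,\ldots,g_t,Y_t/\lambda$, divided by $n$, converges to the Gram matrix of nonzero multiples of distinct monomials in a Gaussian variable. The limit is nonsingular, which proves (\ref{eq:dist}).

Thus (\ref{eq:early}) holds. Time zero is active and $(\lambda\wedge1)G_s\ge1$, so (\ref{eq:active}) gives $G_{s+1}\ge cG_s^2$. Hence
\begin{align}\label{eq:caseb}
c(\log n)^{2^{t_0-1}}\le G_{t_0}\le(\log n)^{C}.
\end{align}

\smallskip
\noindent(\textbf{Step 3}). We check (\ref{eq:entry}) in both cases. Before the first active time, $G_s\le C\sqrt{\log n}$, $\lambda G_s^2\le M$ and $\nm{Y_s}_\infty\ge c$. From that time on, (\ref{eq:active}) applies. Either way $R_{s+1}\le(\LL\log n)R_s$, so $R_{t_0}\le(\LL\log n)^{t_0}$.

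Given the past, $Y_s-\err_s$ is Gaussian with covariance $\sigma_s^2I$. Apply Lemma \ref{lem:gap} and a union bound over the at most $\mathfrak l$ times $s<t_0$. The two largest entries of $|Y_{t_0-1}|$ then differ by at least $1/(2\log n)$. By (\ref{eq:early}),
\[
\Delta_{t_0}\ge\frac{c}{(1\vee\lambda)G_{t_0}\log n}\ge e^{-5\mathfrak l}.
\]
Since $J/\log n\le\lambda\le\LL\log^4n$, it follows that
\[
\nu_{t_0}\Delta_{t_0}^{-3/2}\log n\le(\log n)^{C_1(t_0+1)}G_{t_0}^{-1/2},
\]
where $C_1$ depends only on $C_0$. In case (a) this tends to zero by (\ref{eq:casea}). In case (b) it tends to zero by (\ref{eq:caseb}), if $t_0$ is chosen with $2^{t_0-2}>C_1(t_0+1)$. So (\ref{eq:entry}) holds, and Lemma \ref{lem:takeoff} completes the proof.
\end{proof}

\appendix
\section{Technical tools}\label{sec:tools}

\begin{lemma}\label{lem:kernel}
The sources are sub-exponential. The function $b$ is odd and locally Lipschitz, with $|b(x)|+|b'(x)|\le C(1+|x|)$ a.e.
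\end{lemma}
\begin{proof}
We have $a(x)\le C(1+|x|)$, and $\E|s|^{k+1}=k\E[a(s)|s|^{k-1}]$ for $k\ge1$. Induction gives $\E|s|^k\le(Ck)^k$. The function $(a-1)p$ is even with integral zero, so $b$ is odd.

If $a$ is $C$-Lipschitz, both functions $Cs\pm a(s)$ are nondecreasing. So both have nonnegative covariance with $\mathbf 1_{s>x}$, which means $|b|\le Ca$. The bounded function $r=b/a=(bp)/(ap)$ is $C^1$ and satisfies $ar'=xr-(a-1)$. Hence $b'=a'r+xr-(a-1)$.
\end{proof}

\begin{lemma}\label{lem:good}
Outside an event of negligible probability, the following hold.
\begin{enumerate}
\item[(G1)] $\max_{ij}|S_{ij}|\le\ell$ and $\nm{\hat\Sigma-I}\le L\phi^{-1/2}$.
\item[(G2)] For all unit $v,v'$, with $z=\ip sv$, we have $\nm{(P_m-P)f}\le L\phi^{-1/2}$ when $f$ is any of
\[
s\bar h(z),\qquad\bar h'(z),\qquad b(s)\bar h''(z),\qquad\nabla_s\bar F(s,v')D(s,v).
\]
\item[(G3)] If $m\ge m_\ast$, then $\nm{(P_m-P)s^{\otimes4}}\le L\phi^{-1/2}$ and $\sup_{\nm u\le1}P_m\ip su^6\le L$.
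\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $\max_{ij}|S_{ij}|\le\ell$. This event has negligible complement, and conditioning changes the expectations above by negligible amounts. The entries stay independent and symmetric. So unit linear forms in $s$ and in $b(s)$ are $C\ell$-sub-Gaussian. Bernstein's inequality and a net of the sphere give (G1).

For (G2), note that
\[
\nabla_s\bar F(s,v')=\bar h(z')I+\bar h'(z')sv'^\top-\bar h''(z')v'v'^\top,\qquad z'=\ip s{v'}.
\]
Tested against unit vectors, each $f$ is therefore $L$-sub-Gaussian. It is also $n^C$-Lipschitz in $v,v'$ and the test vectors. Hoeffding's inequality and a net of size $e^{Cn\log n}$ give (G2).

For (G3), the same argument handles the function $\ip su^4\wedge\ell^8$. For a fixed $\mathcal J\subset[m]$, the standard bound for sub-Gaussian matrices \cite[Theorem 4.4.5]{Ver18} gives
\[
\sup_{\nm u\le1}\sum_{i\in\mathcal J}\ip{S_i}u^2\le C\ell^2(n+|\mathcal J|+x)
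\]
with probability at least $1-2e^{-x}$. Taking $x=n+2|\mathcal J|\log m$ makes this hold for all $\mathcal J$ at once. For $\mathcal J=\{i:|\ip{S_i}u|>\ell^2\}$ it forces $|\mathcal J|\le Cn/\ell^2$, and then $\sum_{\mathcal J}\ip{S_i}u^2\le C\ell^2n$. These observations contribute at most $Ln^2/m\le L\phi^{-1/2}$ to the fourth moment, and at most $Ln^3/m\le L$ to the sixth. Polarization gives the bound on the tensor norm.
\end{proof}

\begin{lemma}\label{lem:cov}
For linearly independent unit vectors $w_0,\ldots,w_t$, we have $\lmin(\mathbf C_t)\ge\lmin(Q_t)^4/(t+1)$.
\end{lemma}
\begin{proof}
The quadratic form of $\mathbf C_t$ at $(u_s)$ equals $4\nm{\operatorname{Sym}\sum_su_s\otimes w_s^{\otimes3}}_F^2$, where $\operatorname{Sym}$ averages over permutations of the four indices. If the $w_s$ are orthonormal, then $\mathbf C_t\succeq I$. In general, let $\mathsf M$ map the $w_s$ to an orthonormal basis of their span and fix its orthogonal complement. Then $\nm{\mathsf M}^2=1/\lmin(Q_t)$ and $\nm{\mathsf M^{-1}}^2\le t+1$. Applying $\mathsf M^{\otimes4}$ shows that the form is at least $\nm{\mathsf M}^{-8}\sum_s\nm{\mathsf Mu_s}^2$.
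\end{proof}

\begin{lemma}\label{lem:gap}
Let $y\sim\mathcal N(v,\sigma^2I_n)$. The two largest entries of $|y|$ differ by at most $u$ with probability at most $C(u/\sigma)\sqrt{\log n}+2/n$.
\end{lemma}
\begin{proof}
We use the standard hazard rate argument. The Gaussian hazard rate is at most $C\sqrt{\log n}$ on $(-\infty,3\sqrt{\log n}]$. Let $M_j\equiv\max_{k\ne j}|y_k|$. Conditioning on $M_j$ gives, for either sign,
\[
\Prob(M_j\le\pm y_j\le M_j+u)\le C(u/\sigma)\sqrt{\log n}\;\Prob(\pm y_j\ge M_j)+n^{-2}.
\]
Sum over $j$ and the sign. The events $\{\pm y_j\ge M_j\}$ are disjoint up to null sets.
\end{proof}

\end{document}
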